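\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem*{informal}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Computing Walrasian Prices from Aggregate Demand:\\
Nearly Optimal Query and Bit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a market with $n$ indivisible goods and arbitrary integer valuations that has a Walrasian equilibrium and can be accessed only through an aggregate demand oracle. We give a randomized algorithm that finds exact Walrasian prices with $\Ot(n^2)$ queries and $\Ot(n^4)$ \emph{bit operations}. Here $\Ot$ hides factors polylogarithmic in the numbers of goods and buyers, the supply and the largest value. The algorithm of Paes Leme and Wong, as accelerated by Jiang, Lee, Song and Wong, performs $\Ot(n^4)$ arithmetic operations at about $n$ bits of precision, which amounts to $\Ot(n^5)$ bit operations.

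Both of our bounds are optimal up to logarithmic factors, provided that each query is written out in full. Already with two buyers and polynomially bounded supplies and values, every randomized algorithm needs $\Omega(n^2)$ queries, whose total length is $\Omega(n^4\log n)$ bits.
\end{abstract}

\section{Introduction}

\subsection{The cost of quoting a price}

An auctioneer who sees only total sales has one way to learn about a market: quote prices and observe how much of each good is demanded. Paes Leme and Wong \cite{PW} showed that this is enough. For $n$ indivisible goods and arbitrary integer valuations, their algorithm finds exact equilibrium prices, if there are any, with $\Ot(n^2)$ such queries and a stated running time of $\Ot(n^5)$. Jiang, Lee, Song and Wong \cite[Theorem 1.6]{JLSW} reduced the running time to $\Ot(n^4)$, which is the best published bound we know of.

These bounds count arithmetic operations, and in this problem arithmetic is expensive. An equilibrium price can be a fraction with about $n$ digits even when all values and supplies are polynomial in $n$. Both algorithms accordingly solve a convex program to exponentially small error. If each operation at this precision is charged $\Ot(n)$ bit operations, the two bounds become $\Ot(n^6)$ and $\Ot(n^5)$. Even in the faster algorithm, choosing the next price vector costs $n$ times as much as writing it down.

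We show that prices can be chosen about as fast as they can be written.

\begin{informal}[informal]
If a market with $n$ goods and arbitrary integer valuations has a Walrasian equilibrium, then exact Walrasian prices can be found with high probability using $\Ot(n^2)$ aggregate demand queries and $\Ot(n^4)$ bit operations.
\end{informal}

Throughout, $\Ot$ hides powers of $\log(nmMS)$, where $m$ is the number of buyers, $M$ bounds the values and $S$ bounds the supply of each good. The precise statement is Theorem~\ref{thm:main}.

\subsection{From long prices to lower bounds}

One might hope to save more by quoting fewer prices, or by quoting rough prices until the very end. Neither is possible.

\begin{informal}[informal]
On markets with two buyers and $S,M\le n^{O(1)}$, every randomized algorithm that finds exact Walrasian prices with probability $2/3$ needs $\Omega(n^2)$ aggregate demand queries. If each query is written out in full, their total length is $\Omega(n^4\log n)$ bits.
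\end{informal}

In this model, the query complexity of the problem is therefore $n^2$ and its bit complexity is $n^4$, both up to logarithmic factors.

\subsection{Our algorithms and techniques}

As in \cite{PW}, we minimize the convex market potential, whose subgradient is supply minus demand. We follow its sublevel sets through $O(n)$ phases. Each phase works in local coordinates in which the current sublevel set is roughly round, so a logarithmic number of bits suffices there. The difficulty lies in passing between local coordinates and prices. The change of coordinates is a matrix with about $n^3$ bits, and we can spend only $\Ot(n^2)$ operations per query. We exploit the fact that demands are small integer vectors: the change of coordinates can be written as $A^{-1}D$, where $A$ has small integer entries and $D$ is diagonal.

\paragraph{Integer linear systems (Section \ref{sec:solver}).}
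After $\Ot(n^3)$ preprocessing, we compute $A^{-1}b$ exactly for any small integer vector $b$ in $\Ot(n^2)$ bit operations. The fractional part comes from the Smith normal form. For the integer part we use the fact that only $\Ot(n/j)$ singular values of $A$ can be smaller than $2^{-j}$.

\paragraph{A least squares cutting plane method (Section \ref{sec:cut}).}
Inside a phase we use a cutting plane method whose queries solve a least squares problem. During the whole phase, the terms of this problem change only $\Ot(n)$ times.

\paragraph{Prices at many scales (Section \ref{sec:lift}).}
The entries of $D$ may have $n$ different orders of magnitude, and solving one system for each is too slow. Our main structural lemma says that integer normals can couple distant orders of magnitude only through a subspace of low dimension. Together with the least squares structure, this makes most of each query nearly a combination of a few earlier ones. A tree of caches then reduces the amortized cost of a query to a polylogarithmic number of linear systems.

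\paragraph{Exact prices and the lower bound (Sections \ref{sec:main} and \ref{sec:lower}).}
After the last phase we recover the affine hull of the Walrasian prices and project onto it. For the lower bound we hide $\Theta(n^2)$ digits in the unique equilibrium. A digit can appear in an answer only if the query already contains all digits of higher significance.

\subsection{Comparison to related work}

\paragraph{Auctions and linear programming.}
Price adjustment processes such as that of Kelso and Crawford \cite{KC} run in pseudopolynomial time. The polynomial algorithm of Nisan and Segal \cite{NS} needs access to individual buyers. The aggregate demand model, and the use of the market potential in it, are taken from \cite{PW}. Dadush, V\'egh and Zambelli \cite{DVZ} find exact solutions of general linear programs given by an oracle, and also measure time in arithmetic operations.

\paragraph{Cutting plane methods.}
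The methods of Vaidya \cite{Vaidya}, Lee, Sidford and Wong \cite{LSW}, and Jiang et al.\ \cite{JLSW} use an optimal number of queries, the last with $O(n^2)$ arithmetic operations per query. Obozov and Gasnikov \cite{OG} recently obtained quadratic work per iteration deterministically, in exact real arithmetic, and leave bit complexity open. Our method borrows several familiar devices:
\begin{itemize}
\item the active set steps of Wolfe \cite{Wolfe};
\item counting the retained cuts by a determinant, as in Atkinson and Vaidya \cite{AV};
\item keeping the linear term of a discarded cut, which also appears in \cite{OG};
\item two-sided rounding by shallow cuts \cite{GLS};
\item the row selection rule of Avron and Boutsidis \cite{AB}.
\end{itemize}
Reaching high accuracy through a sequence of low precision problems is the idea of iterative refinement \cite{GSW}. Hiding a minimizer in nested scales is the classical method for oracle lower bounds \cite{NY}. Our construction carries it out with small integer data.

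\paragraph{Exact linear algebra.}
We use lifting in the style of Dixon \cite{Dixon} and Wan \cite{Wan}, and Storjohann's outer product formula for the fractional part of an inverse \cite{Sto,BLS}. Storjohann combines this formula with a numerical approximation, at a cost that grows with the logarithm of the condition number. Our matrices can be exponentially ill conditioned, so we need to remove that dependence. The tree in Section~\ref{sec:lift} is modeled on hierarchical matrices \cite{Hack}.

\subsection{Conclusion and discussion}

Our results concern general valuations and the bit model. We do not improve the count of unit-cost real operations in \cite{JLSW}, or the bound of \cite{PW} for gross substitutes. Our running time has more logarithmic factors than that of \cite{JLSW}, and our bounds include $\log m$, which enters through the size of an aggregate demand. The lower bound uses polynomially large supplies. Its $n^4$ part does not apply to an oracle that accepts a query as a modification of the previous one.

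\section{Preliminaries}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\Ball$ for the unit ball, $\|A\|$ for the spectral norm and $\|x\|_H=(x^\top Hx)^{1/2}$. Put $N=nmMS$. A number is \emph{short} if it is a dyadic rational with $\Ot(1)$ bits, and \emph{long} if it is a rational with $\Ot(n)$ bits. We count bit operations on a random access machine and use fast integer arithmetic. ``With high probability'' means with failure probability at most $N^{-C}$, for a constant $C$ of our choice.

\subsection{Market equilibrium and the oracle}

Good $j\in\{1,\dots,n\}$ has integer supply $1\le s_j\le S$. A bundle is an integer vector $0\le x\le s$. There are $m\ge2$ buyers; with a single buyer the problem is trivial. Buyer $i$ has an integer valuation $v_i$ on bundles, with $v_i(0)=0$ and $|v_i|\le M$, where $M\ge1$. The algorithm knows $s$ and upper bounds on $m$ and $M$.

At prices $p\in\R^n$, a buyer \emph{demands} the bundles that maximize $v_i(x)-p\cdot x$. The vector $p$ is \emph{Walrasian} if one can choose a demanded bundle for each buyer so that the bundles sum to $s$.

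\begin{definition}[Aggregate demand oracle]
Given a rational vector $p$, the oracle chooses a demanded bundle for each buyer, breaking ties arbitrarily, and returns their sum $d(p)$.
\end{definition}

We assume that Walrasian prices exist. Let $P$ be the set of them and let $W$ be the total value of an equilibrium allocation. Define
\[
F(p)=p\cdot s+\sum_i\max_x\bigl(v_i(x)-p\cdot x\bigr)-W,
\qquad K_t=\{p:F(p)\le t\}.
\]
The next facts are essentially in \cite{PW}. The proofs of the two lemmas in this section are in the appendix.

\begin{lemma}\label{lem:market}
The function $F$ is a maximum of finitely many pieces $a\cdot p-b$ with $a\in\Z^n$, $b\in\Z$ and $\|a\|_\infty\le mS$. The vector $g=s-d(p)$ is the slope of a piece that is maximal at $p$. Moreover $F\ge0$, $K_0=P$ and $F(p)\ge\|p\|_\infty-2M$.
\end{lemma}

In particular $F$ is convex and $N$-Lipschitz, and $F(p)-g\cdot p$ is an integer.

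\subsection{Linear algebra}

The first tool is the stability of rank-one updates, which is studied in much greater generality in \cite{GPV}.

\begin{lemma}\label{lem:update}
Suppose that a symmetric $n\times n$ matrix undergoes $N^{O(1)}$ updates $\pm aa^\top$ with short vectors $a$, and that its eigenvalues stay between $N^{-O(1)}$ and $N^{O(1)}$. Starting from a sufficiently accurate inverse, we can maintain its inverse to any prescribed accuracy $N^{-O(1)}$ with $\Ot(n^2)$ bit operations per update.

The same holds for a product of a constant number of factors, each of which is such an inverse or a short matrix of dimensions $\Ot(n)$ and norm $N^{O(1)}$ undergoing rank-one updates.
\end{lemma}

\begin{theorem}[Outer product formula \cite{Sto,BLS}]\label{thm:smith}
Let $A\in\Z^{n\times n}$ be nonsingular with entries of absolute value at most $N$. A Las Vegas algorithm computes, in $\Ot(n^3)$ expected bit operations, the invariant factors $q_1\mid q_2\mid\dots\mid q_n$ of $A$, whose product is $|\det A|$, and vectors $u_i,w_i\in\{0,\dots,q_i-1\}^n$ such that $A^{-1}-\sum_i w_iu_i^\top/q_i$ is an integer matrix.
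\end{theorem}

We also use the standard stability of Cholesky factorization \cite[Chapter 10]{Higham}. A positive definite $r\times r$ matrix with eigenvalues in $[2^{-j},2^j]$ can be inverted to accuracy $2^{-j}$ with $O(r^3)$ operations on numbers of $O(j+\log r)$ bits.

\section{Integer Linear Systems in $\Ot(n^2)$ per Solution}\label{sec:solver}

Let $A\in\Z^{n\times n}$ be nonsingular with $\|A\|\le N$. The entries of $A^{-1}$ may have about $n$ bits before the binary point, so we cannot afford to read even a rounded inverse for each system. We first show that it has a compact representation.

\begin{lemma}\label{lem:approx}
After a preprocessing step of $\Ot(n^3)$ bit operations that succeeds with high probability, we can compute $A^{-1}b$ up to additive error $1/4$, for any short integer vector $b$, with $\Ot(n^2)$ bit operations.
\end{lemma}

\begin{proof}
Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$. Since $|\det A|\ge1$, we have $\sigma_{n-r}\ge N^{-n/(r+1)}$ for $0\le r<n$.

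Draw an $n\times n$ matrix $R$ with independent entries uniform in $\{1,\dots,N^C\}$. Let $R_k$ consist of its first $k$ columns, and let $V_k$ consist of the first $k$ right singular vectors of $A$. The distance of a column $V_k^\top x$ of $V_k^\top R_k$ from the span of the other columns is at least $|u\cdot x|$, for a unit vector $u$ independent of $x$. Some coordinate of $u$ has absolute value at least $n^{-1/2}$, so $\Pr[|u\cdot x|<\sqrt n]\le(2n+1)N^{-C}$. With high probability all these distances, for all $k$, are at least $\sqrt n$. Then every $V_k^\top R_k$ has least singular value at least $1$.

Put $G=(AR)^\top(AR)$. Its leading $k\times k$ block $G_k$ has least eigenvalue at least $\sigma_k^2$, so
\begin{equation}\label{eq:graded}
\|G_{n-r}^{-1}\|\le N^{2n/(r+1)}.
\end{equation}
As $A^{-1}=RG^{-1}(AR)^\top$, it suffices to apply $G^{-1}$ to short vectors with any prescribed $\Ot(1)$ bits after the binary point.

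\emph{The representation.} Start with $r=n$, for which $G_{n-r}$ is empty, and repeatedly pass from $r$ to $r'=\lfloor r/2\rfloor$. Write
\[
G_{n-r'}=\begin{pmatrix}G_{n-r}&B\\B^\top&C'\end{pmatrix},\qquad
Y=\begin{pmatrix}-G_{n-r}^{-1}B\\I\end{pmatrix},\qquad
\Sigma=C'-B^\top G_{n-r}^{-1}B .
\]
Then $G_{n-r'}^{-1}=\diag(G_{n-r}^{-1},0)+Y\Sigma^{-1}Y^\top$. The matrix $Y$ has at most $r$ columns. By \eqref{eq:graded}, the norms of $Y$, $\Sigma$ and $\Sigma^{-1}$ are $2^{\Ot(n/r)}$. It is therefore enough to store $Y$ and $\Sigma^{-1}$ with $j=\Ot(n/r)$ bits on each side of the binary point. Applying $Y\Sigma^{-1}Y^\top$ costs $\Ot(nrj)=\Ot(n^2)$, and there are $O(\log 2n)$ such terms.

\emph{Computing it.} Suppose that the terms representing $G_{n-r}^{-1}$ are known. For a column $b_0$ of $B$, repeat the following for $i=0,1,\dots,O(j)$. Find an integer vector $z_i$ with $\|z_i-G_{n-r}^{-1}b_i\|_\infty\le1$, and set $b_{i+1}=2(b_i-G_{n-r}z_i)$. All the $b_i$ are integer vectors of norm $N^{O(1)}$, and the partial sums of $\sum_i2^{-i}z_i$ gain one bit of $G_{n-r}^{-1}b_0$ per step. The first step costs $\Ot(n^2j)$, since $z_0$ may have $j$ bits. Each later $z_i$ is short, so each later step costs $\Ot(n^2)$.

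Thus $Y$ costs $\Ot(rn^2j)=\Ot(n^3)$. Forming $\Sigma$ and inverting it by Cholesky factorization costs $\Ot(r^2nj)=\Ot(n^3)$.
\end{proof}

\begin{theorem}\label{thm:solver}
After a preprocessing step of $\Ot(n^3)$ bit operations that succeeds with high probability, we can compute $A^{-1}b$ exactly, for any short vector $b$, with $\Ot(n^2)$ bit operations.
\end{theorem}

\begin{proof}
Scale $b$ to be integral. Compute the formula of Theorem~\ref{thm:smith}, restarting up to $O(\log N)$ times when it exceeds twice its expected running time. With $q_0=1$ and $z_0=0$, let
\[
z_i=\bigl((q_i/q_{i-1})z_{i-1}+(u_i\cdot b)w_i\bigr)\bmod q_i .
\]
Then $z_n/q_n$ is the fractional part of $A^{-1}b$. The cost is $\sum_i\Ot(n(1+\log q_i))=\Ot(n^2)$, because $\prod_iq_i\le N^n$. Lemma~\ref{lem:approx} now determines the integer part.
\end{proof}

\section{Rounding a Convex Body in $\Ot(n^3)$}\label{sec:cut}

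This section describes a phase in local coordinates. Let $K\subseteq\Ball$ be a convex body that contains a ball of known radius $r\ge N^{-O(1)}$. We want to sandwich $K$ between two concentric ellipsoids.

An \emph{$(\epsilon,\xi)$-oracle} for $K$, given $x$, chooses a point $\tilde x$ with $|\tilde x-x|\le\epsilon$. It either \emph{accepts} $\tilde x$, in which case $\tilde x\in K$, or returns a short vector within distance $\xi$ of a unit vector $u$ satisfying $u\cdot(z-\tilde x)\le0$ for all $z\in K$. We first fix a small $\epsilon=N^{-O(1)}$. The working accuracy $\xi\le\epsilon$ may then be any smaller inverse power of $N$. Bounds of the form $N^{O(1)}$ on the magnitudes below depend on $r$, but not on $\epsilon$ or $\xi$.

\subsection{Inserting and freezing cuts}

We keep a list of affine functions $h_i(z)=\beta_i-a_i\cdot z$ that are nonnegative on $K$, and multipliers $\lambda_i\ge0$. They define a center and a potential,
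\[
c=-\sum_i\lambda_ia_i,\qquad
\Phi=\tfrac12|c|^2+\sum_i\lambda_i\beta_i+\tfrac12\sum_i(1-\lambda_i)^2 .
\]
Note that $\partial\Phi/\partial\lambda_i=h_i(c)-1+\lambda_i$. Each cut is \emph{active} or \emph{frozen}. Frozen multipliers never change. The active multipliers minimize $\Phi$ given the others, so they satisfy $\lambda_i=1-h_i(c)$. Put
\[
H=I+\sum_{i\text{ active}}a_ia_i^\top,\qquad \eta=1/100 .
\]

A new cut $j$ must satisfy $\eta/2\le\|a_j\|_{H^{-1}}\le\eta$ and $h_j(c)=2\eta$. To \emph{insert} it, raise $\lambda_j$ from zero while keeping the active multipliers optimal. Whenever one of them falls to $1/2$, freeze that cut. Stop when $\partial\Phi/\partial\lambda_j=0$. The new cut becomes active if $\lambda_j>1/2$, and is frozen otherwise.

\begin{lemma}\label{lem:count}
After $k$ insertions, $K$ has diameter at most $2(k+2)$ in the norm $\|\cdot\|_H$, and $H\preceq((k+2)/r)^2I$. Moreover $k=O(n\log(N/r))$, and $c,\lambda_i,a_i,\beta_i$ have magnitude $N^{O(1)}$.
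\end{lemma}

\begin{proof}
Appending a cut with $\lambda_j=0$ increases $\Phi$ by $1/2$. Then $\Phi$ decreases as $\lambda_j$ is raised. Let $H$ be the matrix before the insertion, and let $H'\preceq H$ be the matrix of the old cuts that are still active. The center moves with velocity $-H'^{-1}a_j$. Hence $\partial\Phi/\partial\lambda_j$ starts at $-(1-2\eta)$ and grows at rate $1+a_j^\top H'^{-1}a_j$.

Call the insertion \emph{good} if $\det H'\ge\frac12\det H$ at its end. In that case $H'\succeq H/2$ throughout, and the net increase of $\Phi$ is at most
\[
\frac12-\frac{(1-2\eta)^2}{2(1+2\eta^2)}\le2\eta .
\]
In every insertion $H'\succeq(\det H'/\det H)H$, so the new determinant is at most $\det(H'+a_ja_j^\top)\le\det H'+\eta^2\det H$. Thus a good insertion multiplies $\det H$ by at most $1+\eta^2$, and any other by at most $\frac12+\eta^2$. Since $\det H\ge1$, at most $2\eta^2k$ insertions are not good. Therefore $\Phi\le(2\eta+\eta^2)k\le3\eta k$.

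For $z\in K$ we have the identity
\begin{equation}\label{eq:dual}
\Phi+\tfrac12|z|^2=\tfrac12|c-z|^2+\sum_i\lambda_ih_i(z)+\tfrac12\sum_i(1-\lambda_i)^2 .
\end{equation}
The left side is at most $3\eta k+\frac12$, and all terms on the right are nonnegative. A frozen cut contributes more than $1/9$, so at least $k/2-5$ cuts are active. Active multipliers exceed $1/4$, so $\sum_{i\text{ active}}h_i(z)\le k+2$. For $z,z'\in K$ this gives
\[
\|z-z'\|_H^2\le4+2(k+2)^2\le4(k+2)^2 .
\]
The upper bound on $H$ follows because $K$ contains a ball of radius $r$.

Now add the active cuts to $I$ in their order of insertion. All predecessors of a cut in this order were active when it was inserted, so each cut multiplies the determinant by at least $1+\eta^2/4$. Hence $(1+\eta^2/4)^{k/2-5}\le((k+2)/r)^{2n}$, which bounds $k$. Finally, \eqref{eq:dual} bounds $c$ and $\lambda$, also during an insertion, and the normalization of a new cut bounds $a_j$ and $\beta_j$.
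\end{proof}

\paragraph{Finite precision.}
We store the cuts, the frozen multipliers and the multiplier being raised as short numbers. The remaining multipliers and $c$ are defined exactly by optimality, and we only compute approximations to them. Between two freezes they are affine functions of $\lambda_j$. By Lemma~\ref{lem:update} their coefficients can be computed to any accuracy $\xi'=N^{-O(1)}$, at cost $\Ot(n^2)$ per insertion or freeze. All decisions use the computed values, and a cut is frozen at its computed multiplier.

By induction on the insertions, the Hessian of $\Phi$ lies between $I$ and $N^{O(1)}I$. So each rounding changes $\lambda$, $\Phi$ and $\nabla\Phi$ by at most $\xi'N^{O(1)}$, and these changes accumulate additively. For small $\xi'$ they fit within the slack left in the constants $3\eta$, $1/9$ and $1/4$ above.

\subsection{Certifying an inner ellipsoid}

By a \emph{row} we mean a coordinate vector $e_i$ or the normal $a_i$ of a cut. The \emph{live} rows are the coordinate vectors and the active normals. Thus $H=\sum_{a\text{ live}}aa^\top$. Let $T=\Theta(n\log(N/r))$ exceed by at least two the bound on the number of rows given by Lemma~\ref{lem:count}. Start with no cuts and with $\Gamma=\delta I$, where $\delta$ is a short number between $r^2/(12T^3)$ and $r^2/(6T^3)$. Repeat the following steps.

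\begin{enumerate}
\item Find a live row $a$ such that $v=H^{-1}a$ has computed value $v^\top\Gamma^{-1}v\ge2$. If there is none, stop.
\item Query $c+v$ and $c-v$, each computed to accuracy $\xi$.
\item If both are accepted, add $vv^\top$ to $\Gamma$, with $v$ rounded. Otherwise scale a returned vector to a normal $a_j$ with $\eta/2\le\|a_j\|_{H^{-1}}\le\eta$, and insert $h_j(z)=2\eta-a_j\cdot(z-c)$.
\end{enumerate}

The inserted cut is valid. Indeed $\|v\|_H\le1$, so for $z\in K$ we have $a_j\cdot(z-c)\le\eta+\epsilon N^{O(1)}<2\eta$.

The next property is the reason for using this particular method.

\begin{lemma}\label{lem:form}
Each query is within distance $\xi$ of a vector $x^\circ$ of norm $N^{O(1)}$ satisfying
\begin{equation}\label{eq:form}
x^\circ=\sum_a(\alpha_a-w_a\,a\cdot x^\circ)\,a ,
\end{equation}
where the sum is over all rows of the run, $w_a\in\{0,1\}$ and $|\alpha_a|\le N^{O(1)}$. Between consecutive queries some pairs $(\alpha_a,w_a)$ change. The total number of changes during the first $q$ queries is $O(q)$.
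\end{lemma}

\begin{proof}
For $x^\circ=c\pm H^{-1}a$, the optimality conditions give
\[
x^\circ=\pm a-\sum_{i\text{ frozen}}\lambda_ia_i+\sum_{i\text{ active}}(\beta_i-1-a_i\cdot x^\circ)a_i .
\]
Rows not yet inserted get $\alpha_a=w_a=0$. The term $\pm a$ accounts for two changes per query, and each cut is inserted once and frozen at most once.
\end{proof}

\begin{theorem}\label{thm:round}
With $O(T)$ queries and $\Ot(n^3)$ bit operations, we find an average $\bar x$ of accepted points and an $n\times n$ matrix $B$ made of $n$ rows, such that $|Bz|\ge|z|/(2T)$ for all $z$ and
\[
\{z:|Bz|\le c_0T^{-5/2}\}\subseteq K-\bar x\subseteq\{z:|Bz|\le2T\}.
\]
Here $c_0>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Each accepted pair at least doubles $\det\Gamma$, and $|v|\le\|v\|_H\le1$. So the number $k$ of accepted pairs satisfies $2^k\le(1+2k/\delta)^n$, and $k=O(T)$. With Lemma~\ref{lem:count}, this bounds the number of queries. If $\mathcal A$ is the matrix of live rows, step 1 reads the diagonal of $\mathcal AH^{-1}\Gamma^{-1}H^{-1}\mathcal A^\top$, which we maintain by Lemma~\ref{lem:update}.

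At termination, summing over the live rows gives $\tr(\Gamma^{-1}H^{-1})\le3T$. Hence $\Gamma\succeq H^{-1}/(3T)$. Since $\delta I\preceq H^{-1}/(6T)$, the accepted directions satisfy $\sum vv^\top\succeq H^{-1}/(6T)$. In particular $k\ge1$. The body $K$ contains the Minkowski average of the $k$ accepted segments. Around its center $\bar x$, this average has support function at least
\[
\frac1k\sum|u\cdot v|-3\epsilon|u|\ \ge\ \frac{\|u\|_{H^{-1}}}{k\sqrt{6T}}-3\epsilon|u| .
\]
For small $\epsilon$ it therefore contains an $H$-ball of radius $\Omega(T^{-3/2})$. By Lemma~\ref{lem:count}, $K$ lies in the $H$-ball of radius $2T$ around $\bar x$.

It remains to select $n$ live rows with $|Bz|\le\|z\|_H\le2T|Bz|$. Following \cite{AB}, we remove rows one at a time. Let $H'$ be the sum of $aa^\top$ over the $k'>n$ remaining rows, and let $\phi=\tr(H'^{-1}H)$. Removing $a$ increases $\phi$ by
\[
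\frac{a^\top H'^{-1}HH'^{-1}a}{1-a^\top H'^{-1}a}.
\]
The numerators sum to $\phi$ and the denominators to $k'-n$. So the best removal multiplies $\phi$ by at most $1+1/(k'-n)$. Starting from $\phi=n$, we end with $\phi\le nT\le T^2$.

In each fraction the numerator and denominator sum to at least $1$. Thus the fractions of value at most $4T^2$ have denominators at least $1/(1+4T^2)$, and Lemma~\ref{lem:update} computes them to any accuracy $N^{-O(1)}$. So we keep $\phi\le4T^2$ in finite precision, at cost $\Ot(n^2)$ per removal. This gives $B^\top B\preceq H\preceq4T^2B^\top B$.
\end{proof}

\section{From Local Coordinates to Prices in $\Ot(n^2)$ per Query}\label{sec:lift}

\begin{definition}[Frame]
A \emph{frame} consists of a long dyadic vector $y$, a nonsingular integer matrix $A$ with entries of absolute value at most $mS$, and a matrix $D=\diag(X^{\ell_1},\dots,X^{\ell_n})$. Here $X=O(n\log N)$ is a prime not dividing $\det A$, and the \emph{levels} $\ell_i$ are integers with $|\ell_i|=O(n\log N)$. We put $E=A^{-1}D$. The local point $x$ corresponds to the price vector $y+Ex$.
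\end{definition}

Suppose that we run the algorithm of Section~\ref{sec:cut} in a frame. Suppose also that every cut comes from a nonzero integer vector $g$ with $|g|\le N$, so that its unit normal in local coordinates is
\[
u_g=E^\top g/|E^\top g|.
\]
We call $g$ the \emph{integer normal} of the row. The row $e_i$ also has an integer normal, namely the $i$-th row of $A$. Theorem~\ref{thm:solver}, applied to $A^\top$, computes $E^\top g=DA^{-\top}g$ in $\Ot(n^2)$ bit operations.

\paragraph{An obstacle.}
The other direction is harder. To compute $Ex$ we must solve a system with right-hand side $Dx$, which is not short. Treating each level separately could cost $n^3$ per query. We will use the freedom to move the query by $\epsilon$, and the fact that successive queries are closely related.

\subsection{Distant levels interact in low rank}

For a set $J$ of integers, $x_J$ denotes $x$ with all coordinates of level outside $J$ set to zero. The notations $x_{<\tau}$ and $x_{\ge\tau}$ are used in the same way. The \emph{level} of a row with integer normal $g$ is $\ell(g)=\lfloor\log_X|E^\top g|\rfloor$. The row $e_i$ has level $\ell_i$. Put
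\[
L=n\bigl(1+\log_2(N/\xi)\bigr)=O(n\log N).
\]

\begin{lemma}\label{lem:overlap}
There are subspaces $V_\tau^+,V_\tau^-$, for $\tau\in\Z$, with $\sum_\tau(\dim V_\tau^++\dim V_\tau^-)\le L$, such that the following holds for every integer normal $g$ of the run.
\begin{enumerate}
\item If $\ell(g)<\tau$, then $(u_g)_{\ge\tau}\in V_\tau^+$.
\item If $\ell(g)\ge\tau$, then $(u_g)_{<\tau}$ is within distance $4\xi$ of $V_\tau^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_\tau$ be the number of coordinates of level below $\tau$. Let $\mu_\tau$ be the dimension of the span of the vectors $u_g$ of level below $\tau$. This span contains the $n_\tau$ corresponding coordinate vectors. So its restriction $V_\tau^+$ to the other coordinates has dimension $\mu_\tau-n_\tau$.

Let $Z_\tau$ be spanned by the right singular vectors of $E$ with singular value less than $\xi X^\tau/N$. For a unit vector $x\in Z_\tau$, the identity $x=D^{-1}AEx$ and the bound $\|A\|\le N$ give $|x_{\ge\tau}|\le\xi$. In particular $|x_{<\tau}|\ge1/2$. If $\ell(g)\ge\tau$, then also $|u_g\cdot x|\le|g|\,|Ex|/X^\tau\le\xi$, and so $|(u_g)_{<\tau}\cdot x_{<\tau}|\le2\xi$.

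Hence the restriction of $Z_\tau$ to the levels below $\tau$ has dimension $\dim Z_\tau$, and the projection of $(u_g)_{<\tau}$ onto it has norm at most $4\xi$. Let $V_\tau^-$ be its orthogonal complement within those coordinates. It has dimension $n_\tau-\dim Z_\tau$.

It remains to bound $\sum_\tau(\mu_\tau-\dim Z_\tau)$. Choose linearly independent integer normals $g_1,\dots,g_n$ greedily in order of increasing level. Then $\mu_\tau=\#\{i:\ell(g_i)<\tau\}$. If $\sigma_1,\dots,\sigma_n$ are the singular values of $E$, we get
\[
\sum_\tau(\mu_\tau-\dim Z_\tau)
=\sum_i\Bigl(\bigl\lfloor\log_X(N\sigma_i/\xi)\bigr\rfloor-\ell(g_i)\Bigr)
\le L+\log_X\frac{|\det E|}{\prod_i|E^\top g_i|}.
\]
By Hadamard's inequality, $\prod_i|E^\top g_i|\ge|\det E|\cdot|\det(g_1,\dots,g_n)|$. The last determinant is a nonzero integer, so the logarithm is at most zero.
\end{proof}

For an interval of integers $J=[l,l+j)$, put $\rho_J=\lceil L/j\rceil$. A change of a pair $(\alpha_a,w_a)$ in Lemma~\ref{lem:form} is \emph{near} $J$ if the level of $a$ lies in $[l-j,l+2j)$.

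\begin{lemma}\label{lem:lowrank}
Consider consecutive queries among which at most $\rho_J$ changes near $J$ occur. Their restrictions $x_J$ lie within distance $\xi N^{O(1)}$ of a common subspace of dimension at most $4\rho_J$. The exponent does not depend on $\xi$.
\end{lemma}

\begin{proof}
By averaging, there are $\tau_1\in(l-j,l]$ and $\tau_2\in[l+j,l+2j)$ at each of which $\dim V_\tau^++\dim V_\tau^-\le\rho_J$. Let $J'=[\tau_1,\tau_2)\supseteq J$, and let $J''$ be its complement. Call a row \emph{inner} if its level is in $J'$, and \emph{outer} otherwise. In this proof, ``close'' means within distance $\xi N^{O(1)}$.

Every row is close to a multiple of its $u_g$, with coefficient at most $N^{O(1)}$. By Lemma~\ref{lem:overlap}, for outer rows $a_{J'}$ is close to the restriction $V_{\rm out}$ of $V_{\tau_1}^++V_{\tau_2}^-$ to $J'$. For inner rows, $a_{J''}$ is close to $V_{\rm in}=V_{\tau_1}^-+V_{\tau_2}^+$. These two subspaces have total dimension at most $2\rho_J$.

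Let $I_0$ be the set of inner rows whose pair is the same for all the queries considered, and let $H_0=I+\sum_{a\in I_0}w_aa_{J'}a_{J'}^\top$. Restricting \eqref{eq:form} to $J'$ gives
\[
H_0x^\circ_{J'}=\sum_{a\in I_0}\alpha_aa_{J'}
-\Bigl(\sum_{a\in I_0}w_aa_{J'}a_{J''}^\top\Bigr)x^\circ
+\sum_{a\notin I_0}(\alpha_a-w_a\,a\cdot x^\circ)a_{J'} .
\]
The first term is a fixed vector. The matrix in the second term is fixed and is close to a matrix of rank at most $\dim V_{\rm in}$. The third term is close to the span of $V_{\rm out}$ and the vectors $a_{J'}$ of the at most $\rho_J$ inner rows outside $I_0$. So the right side is close to a fixed subspace of dimension at most $1+3\rho_J$. Apply the fixed matrix $H_0^{-1}$, which has norm at most $1$, and restrict to $J$.
\end{proof}

\subsection{A tree of caches}

The subspaces above depend on cuts that have not yet been seen. The algorithm does not need to know them. It remembers recent vectors and checks whether they explain the new one.

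Take an interval of $2^h=O(n\log N)$ integers containing all the $\ell_i$, and form the binary tree of its dyadic subintervals. A node $J$ of length $j=2^i$ has tolerance $\epsilon_J=100^{i-h}\epsilon$, which is at least $N^{-O(1)}$. We now fix $\xi$ so that the distance in Lemma~\ref{lem:lowrank} is at most $\epsilon_J/100$ for all nodes.

Each internal node has a cache of capacity $k_J=\lceil C_1\rho_J\log N\rceil$, for a large constant $C_1$. We regard its contents as the columns of a matrix $U$. The procedure $\textsc{Lift}(J,x)$ returns a vector $u$ supported on $J$ with $|u-x_J|\le\epsilon_J$, together with the exact value of $Eu$.

\begin{itemize}
\item At a leaf $J=\{l\}$, return $u=x_J$ and $Eu=X^lA^{-1}u$.
\item At an internal node, compute, to within $1$,
\[
\psi=x_J^\top\bigl(\tfrac14\epsilon_J^2I+UU^\top\bigr)^{-1}x_J
=\min_\gamma\Bigl(\frac4{\epsilon_J^2}|x_J-U\gamma|^2+|\gamma|^2\Bigr).
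\]
\item If the computed value is at most $2$, we have a \emph{hit}. Round the minimizing $\gamma$ to $O(\log N)$ bits and return $u=U\gamma$. Since $\psi\le3$, this is within $\epsilon_J$ of $x_J$.
\item Otherwise we have a \emph{miss}. Call both children and return the sum $u$ of their outputs, which is within $\epsilon_J/50$ of $x_J$. Append $u$ to the cache, and empty the cache if it is now full.
\end{itemize}

Each height of the tree adds $O(\log N)$ bits after the binary point, so all the vectors $u$ are short.

\begin{lemma}\label{lem:visit}
Given the preprocessing of Theorem~\ref{thm:solver}, a call of \textsc{Lift} costs $\Ot(n^2)$ bit operations, apart from its recursive calls.
\end{lemma}

\begin{proof}
A leaf solves one system. At an internal node, Lemma~\ref{lem:update} provides $\psi$ and $\gamma$. The issue is to compute $Eu$ at a hit, since the exact images of all the cached vectors are too long to read. We store them in compressed form.

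Let $J=[l,l+j)$. After scaling by a common power of two, each cached $u$ is a short integer vector. Then $b=X^{-l}Du$ is an integer vector. As $X\nmid\det A$, we can define
\[
z=A^{-1}b\bmod X^j,\qquad b'=X^{-j}(b-Az).
\]
The entries of $z$ have $\Ot(j)$ bits. The vector $b'$ is integral and $\|b'\|_\infty\le\|u\|_\infty+N$, so it is short. Moreover
\begin{equation}\label{eq:compress}
Eu=X^l\bigl(z+X^jA^{-1}b'\bigr).
\end{equation}

At a miss the children supply $Eu$. We obtain $z$ from it with $O(n)$ operations on long numbers. Since $b'$ is integral, we obtain it by rounding $X^{-j}b-A(X^{-j}z)$, using only $O(\log N)$ bits of each entry of $X^{-j}z$. Both steps cost $\Ot(n^2)$, and we store $(z,b')$.

At a hit we combine the stored vectors $z$, and the stored vectors $b'$, with the short coefficients $\gamma$. This costs $\Ot(k_Jnj)=\Ot(n^2)$. The combined $b'$ is short, so by linearity of \eqref{eq:compress} one application of Theorem~\ref{thm:solver} gives $Eu$.
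\end{proof}

\begin{theorem}\label{thm:lift}
Given the preprocessing of Theorem~\ref{thm:solver}, we can replace each query $x$ of the run, as it arrives, by a point $\tilde x$ with $|\tilde x-x|\le\epsilon$, and compute $y+E\tilde x$ exactly. The total cost is $\Ot(n^3)$ bit operations.
\end{theorem}

\begin{proof}
Call \textsc{Lift} at the root. By Lemma~\ref{lem:visit} it suffices to show that there are $\Ot(n)$ misses.

Suppose that a cache at $J$ holds $k$ vectors, and that the corresponding restrictions $x_J$ are within $\epsilon_J/100$ of a subspace $V$. We claim that $k=O(\dim V\cdot\log N)$. Put $\bar U=2U/\epsilon_J$. At a miss $\psi\ge1$, and the appended vector is within $\epsilon_J/50$ of $x_J$. So each miss multiplies $\det(I+\bar U\bar U^\top)$ by at least $1+0.96^2>1.9$.

On the other hand, the columns of $\bar U$ have norm $N^{O(1)}$ and lie within $0.06$ of $V$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks on $V$ and $V^\perp$. Using $\det(I+Y)\le e^{\tr Y}$ for the second block, we get
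\[
k\ln1.9\le O(\dim V\cdot\log N)+0.06^2k,
\]
which proves the claim.

Let $t_J$ be the total number of changes near $J$, and let $n_J$ be the number of coordinates with level in $J$. If $C_1$ is large, the claim and Lemma~\ref{lem:lowrank} show that filling the cache takes more than $\rho_J$ changes near $J$. So the caches at $J$ that become full account for at most $k_Jt_J/\rho_J=O(t_J\log N)$ misses. The last cache accounts for $O(n_J\log N)$ misses, by the claim applied to the coordinate subspace of $J$.

Over the nodes of one height, $\sum_Jn_J=n$. Each change is near at most three of these nodes, so $\sum_Jt_J=O(T)$. Summing over the heights gives $\Ot(n)$ misses.
\end{proof}

\section{Walrasian Prices for General Valuations in $\Ot(n^4)$}\label{sec:main}

We now apply these tools to the sublevel sets $K_t$. The oracle does not report values of $F$, so our first task is to test membership in $K_t$. Put $\theta=1/(6N^2)$ and $t_0=\theta/8$. For $t\le t_0$, the set $K_t$ lies in the box $[-3M,3M]^n$, whose diameter is at most $3N$. It also contains a ball of radius $t/N$.

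\begin{lemma}\label{lem:start}
We can find a short vector $y_0$ with $F(y_0)\le t_0/2$ using $O(n\log^2N)$ queries and $\Ot(n^3)$ bit operations.
\end{lemma}

\begin{proof}
Scale $K=K_{t_0/4}$ into the unit ball and run the algorithm of Section~\ref{sec:cut}. Answer every query with the normalized subgradient, as if the point were outside $K$. If a subgradient is zero we are done. As long as all queries are outside $K$, this is a valid oracle that never accepts. But by Theorem~\ref{thm:round}, a run with a valid oracle has an accepted point. So if we cut the run off at the query and time bounds of that theorem, one of the queries lies in $K$.

Go through the queries that lie in the box, keeping a current point. Replace the current point by an approximate minimizer of $F$ on the segment joining it to the next query. Bisection on the sign of the subgradient along the segment, followed by rounding, does this with error $N^{-C}$ in $O(\log N)$ queries. For large $C$ the errors sum to at most $t_0/4$.
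\end{proof}

\begin{lemma}\label{lem:member}
Given $y_0$, a long number $t\le t_0$ and a long vector $p$ with a common denominator, we can decide whether $p\in K_t$ using two queries and $\Ot(n^2)$ bit operations. If $p\notin K_t$, then $g=s-d(p)$ is nonzero and $g\cdot(z-p)\le0$ for all $z\in K_t$.
\end{lemma}

\begin{proof}
The last statement is the subgradient inequality. If $p$ is outside the box, or the fractional part of $g\cdot p$ exceeds $t$, then $p\notin K_t$. Otherwise either $F(p)\le t$ or $F(p)\ge1$, because $F(p)-g\cdot p$ is an integer.

Let $g'$ be the subgradient returned at $p'=p+\theta(y_0-p)$. If $F(p)\le t$, then $\theta\,g'\cdot(p-y_0)\le F(p)-F(p')\le t$, so $g'\cdot(p-y_0)\le1/8$. If $F(p)\ge1$, then $F(p')\ge1/2$ by the Lipschitz bound. In that case $(1-\theta)\,g'\cdot(p-y_0)\ge F(p')-F(y_0)\ge1/4$. This distinguishes the two cases.
\end{proof}

\paragraph{Following the sublevel sets.}
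Let $\varrho=N^{C_2}$ for a large absolute constant $C_2$. A frame \emph{rounds} $K_t$ if
\[
y+\varrho^{-1}E\Ball\subseteq K_t\subseteq y+E\Ball .
\]
The frame with $y=y_0$, $A=I$ and $D=2^{\lceil\log_23N\rceil}I$ rounds $K_{t_0}$.

\begin{lemma}\label{lem:phase}
Let $N^{-O(n)}\le t\le t_0$. From a frame that rounds $K_t$, we can compute with high probability a frame that rounds $K_{t/N}$, using $O(n\log N)$ queries and $\Ot(n^3)$ bit operations.
\end{lemma}

\begin{proof}
Contracting $K_t$ by the factor $N$ towards a point of $P$ gives a subset of $K_{t/N}$. So in local coordinates $K_{t/N}$ lies in $\Ball$ and contains a ball of radius $1/(N\varrho)$. Preprocess $A$ and $A^\top$ by Theorem~\ref{thm:solver}, and run the algorithm of Theorem~\ref{thm:round}. Its oracle lifts the query by Theorem~\ref{thm:lift} and tests the resulting price vector by Lemma~\ref{lem:member}. If the vector is outside $K_{t/N}$, the oracle returns $u_g$ to accuracy $\xi$. All this is within the stated bounds.

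We obtain $\bar x$ and $B$. The point $y'=y+E\bar x$ is an average of queried price vectors. Row $i$ of $B$ is within $\xi N^{O(1)}$ of $\kappa_iE^\top g_i$, for a known $\kappa_i>0$ and an integer normal $g_i$. Since $|Bz|\ge|z|/(2T)$, replacing the rows by these vectors changes $|Bz|$ by at most a factor of two. Hence the matrix $A'$ with rows $g_i$ is nonsingular. In the norm $p\mapsto|\diag(\kappa)A'p|$, the set $K_{t/N}$ lies between two balls around $y'$ whose radii have ratio $O(T^{7/2})$.

Compute $|\det A'|\le N^n$ by Theorem~\ref{thm:smith}, and let $X'$ be the least prime not dividing it. By Chebyshev's bound, $X'=O(n\log N)$. Choose each $D'_{ii}$ to be the least power of $X'$ that is at least $8T/\kappa_i$. This gives the two inclusions, with room to spare, for a ratio of
\[
O(X'T^{7/2})=O\bigl((n\log(N\varrho))^{9/2}\bigr).
\]
This ratio is at most $\varrho$ if $C_2$ is large enough.

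Finally, $K_{t/N}$ lies in the box and contains a ball of radius $t/N^2$. The inclusions therefore force $t/N^2\le D'_{ii}\le N^{O(1)}$, so the new levels are $O(n\log N)$ in absolute value. For the same reason, rounding $y'$ to $O(n\log N)$ binary places preserves the inclusions.
\end{proof}

\paragraph{Recovering exact prices.}
When $t$ is very small, $K_t$ is extremely thin in the directions normal to $P$ and much wider along $P$. A frame that rounds $K_t$ therefore reveals the affine hull of $P$. We need the following standard estimates, proved in the appendix.

\begin{lemma}\label{lem:poly}
There is a known $\Delta=N^{O(n)}$, with $\Delta\ge\max(\varrho,N)$, such that:
\begin{enumerate}
\item every point of $K_t$ is within distance $\Delta t$ of $P$;
\item $P$ contains a ball of radius $1/\Delta$ within its affine hull;
\item the orthogonal projection onto that hull is $p\mapsto\Pi p+p_0$, where the entries of $\Pi$ and $p_0$ have a common denominator at most $\Delta$.
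\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:exact}
Let $N^{-O(n)}\le t\le\Delta^{-14}$. From a frame that rounds $K_t$, we can compute a rational point in the relative interior of $P$ with $\Ot(n^4)$ bit operations.
\end{lemma}

\begin{proof}
Let $G=EE^\top$. The outer inclusion gives $(P-P)/2\subseteq E\Ball$, so $G\succeq\Delta^{-2}\Pi$. The inner inclusion gives $\|(I-\Pi)E\|\le\varrho\Delta t\le\Delta^2t$. Consider
\[
\widetilde\Pi=G(G+tI)^{-1}=(I+tA^\top D^{-2}A)^{-1}.
\]
It lies between $0$ and $I$. It satisfies $I-\widetilde\Pi\preceq t(\Delta^{-2}\Pi+tI)^{-1}$ and $\widetilde\Pi\preceq G/t$. Hence $\|(I-\widetilde\Pi)\Pi\|\le\Delta\sqrt t$ and $\|\widetilde\Pi(I-\Pi)\|\le\Delta^2\sqrt t$, so
\[
\|\widetilde\Pi-\Pi\|\le2\Delta^{-5}\le\tfrac14\Delta^{-2}.
\]
Distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$. So we can compute $\widetilde\Pi$ to $\Ot(n)$ bits by Cholesky factorization and recover each entry of $\Pi$ by continued fractions. We recover $p_0$ in the same way from $|(I-\Pi)y-p_0|\le\Delta t$. This costs $\Ot(n^4)$.

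Output $p=\Pi y+p_0$. It lies in the affine hull of $P$, and $|p-y|\le\Delta t$. Consider a piece $a\cdot p-b$ of $F$. If $\Pi a=0$, it is constant on the affine hull, and so it is nonpositive there. Otherwise $|\Pi a|\ge1/\Delta$, which gives $|E^\top a|\ge\Delta^{-2}$. The inner inclusion gives $a\cdot y+|E^\top a|/\varrho\le b+t$. Therefore
\[
b-a\cdot p\ge\Delta^{-3}-t-\Delta^2t>0 ,
\]
and $p$ is in the relative interior of $P$.
\end{proof}

Combining the steps gives the main result.

\begin{theorem}\label{thm:main}
Consider a market with $n$ goods, $m\ge2$ buyers, supplies between $1$ and $S$, and integer valuations bounded in absolute value by $M$. Let $N=nmMS$. If the market has a Walrasian equilibrium, a randomized algorithm finds exact Walrasian prices with probability at least $1-1/N$, using $O(n(n+\log N)\log N)$ aggregate demand queries and $n^4\log^{O(1)}N$ bit operations. The output is in the relative interior of the set of Walrasian prices.
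\end{theorem}

\begin{proof}
Find $y_0$ by Lemma~\ref{lem:start}. Apply Lemma~\ref{lem:phase} $O(n)$ times, until $t\le\Delta^{-14}$, and finish with Lemma~\ref{lem:exact}. A union bound over the phases gives the success probability.
\end{proof}

\section{A Lower Bound of $\Omega(n^2)$ Queries and $\Omega(n^4\log n)$ Bits}\label{sec:lower}

We assume that each query is submitted as a binary string that determines the price vector by itself, under some fixed encoding. Let $n=2\nu$, with $\nu\ge4$ even, and write a price vector as $p=(x,w)\in\R^\nu\times\R^\nu$. We use the conventions $w_0=1$ and $w_{\nu+1}=0$.

\paragraph{The hidden digits.}
Let $Q=20\nu^2$, and choose digits $\beta_{il}\in\{0,\dots,\nu-1\}$, for $1\le i,l\le\nu$, independently and uniformly. Put
\[
x_i^{(k)}=\sum_{l\le k}\beta_{il}Q^{-l},\qquad x^*=x^{(\nu)},\qquad w_l^*=Q^{-l}\quad(1\le l\le\nu).
\]
For $1\le i,k,l\le\nu$, define the affine \emph{guards} and the affine \emph{pieces of depth $k$} by
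\[
\pm5\nu^4(Qw_l-w_{l-1})
\qquad\text{and}\qquad
(\nu+1-k)\Bigl(\pm\Bigl(x_i-\sum_{l'\le k}\beta_{il'}w_{l'}\Bigr)-\nu w_{k+1}\Bigr).
\]
Since $0\le x_i^*-x_i^{(k)}\le\nu w^*_{k+1}$, all these functions are nonpositive at $p^*=(x^*,w^*)$. The guards and the pieces of depth $\nu$ show that $p^*$ is the only such point. The slopes are distinct nonzero integer vectors with entries of absolute value at most $100\nu^6$.

\paragraph{The market.}
Every good has supply $S=200\nu^6+2$. Both buyers have value $nS$ for the bundle $s/2$. For each guard or piece $a\cdot p-b$, the first buyer also has value $nS-b$ for the bundle $s/2-a$. All other values are zero. Thus the first buyer's gain from exchanging $s/2$ for $s/2-a$ is exactly $a\cdot p-b$.

At $p^*\in[0,1]^n$ both buyers demand $s/2$, so an equilibrium exists. Every Walrasian price vector supports this allocation, as the proof of Lemma~\ref{lem:market} shows. Hence $p^*$ is the only one.

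Order the guards and pieces by their indices and signs. At prices $p$, call the first one of maximum value the \emph{leader}. The corners of the box of bundles have value zero, and one of them is always best among the bundles of value zero. So the oracle can answer by comparing the leader's bundle, the bundle $s/2$ and a best corner, with a fixed rule for ties. Its answer is then determined by $p$ and the leader.

\begin{lemma}\label{lem:depth}
If the leader at $(x,w)$ is a piece of depth $k$, then $\|x-x^{(h)}\|_\infty\le Q^{-h}/4$ for all $1\le h<k$.
\end{lemma}

\begin{proof}
Let $\delta=\max_l|Qw_l-w_{l-1}|$. By induction on $l$, $|w_l-w_l^*|\le\delta$. Let $e_i=|x_i-x_i^*|$ and $e=\max_ie_i$. The larger of the two pieces with indices $i,k$ has value between
\[
(\nu+1-k)e_i-2\nu^2Q^{-k-1}-\nu^3\delta
\qquad\text{and}\qquad
(\nu+1-k)e_i+\nu^3\delta .
\]
Compare the leader with the pieces of depth $k-1$ for a coordinate attaining $e$. This gives $e\le2\nu^2Q^{-k}+2\nu^3\delta$. Comparing it with the guards gives $5\nu^4\delta\le\nu e+\nu^3\delta$, so $\delta\le e/(4\nu^3)$. Together, $e\le4\nu^2Q^{-k}$. Therefore
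\[
\|x-x^{(h)}\|_\infty\le(4\nu^2+\nu)Q^{-h-1}\le Q^{-h}/4. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge8$ be a multiple of $4$. Suppose that a randomized algorithm finds exact Walrasian prices with probability at least $2/3$ on each of the markets above, which have two buyers, $S=O(n^6)$ and $M=O(n^7)$. Then on one of them, with probability at least $1/2$, it makes $\Omega(n^2)$ queries that each have length $\Omega(n^2\log n)$ bits.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:depth}, if the leader has depth $k$, then the query determines all digits of smaller depth. So, given the query, the leader is specified by naming a guard, or by giving $i$, $k$, a sign and the digit $\beta_{ik}$. Each query therefore has at most $4\nu^3\le\nu^4$ possible answers.

Let $h=\nu/2$. Split the digits into $\beta'$, those of depth at most $h$, and $\beta''$, the rest. Each part has $\nu^{\nu^2/2}$ possible values. Call a query \emph{accurate} if $\|x-x^{(h)}\|_\infty\le Q^{-h}/4$. Whether a query is accurate depends only on $\beta'$. If it is not accurate, then by Lemma~\ref{lem:depth} its leader is a guard or has depth at most $h$. Its answer is then determined by $\beta'$.

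Fix $\beta'$ and the algorithm's random bits. The resulting decision tree branches only at accurate queries. So at most $\nu^{\nu^2/3}$ of its leaves are reached after at most $\nu^2/12$ accurate queries. Each leaf is correct for at most one value of $\beta''$. Hence the probability of succeeding with at most $\nu^2/12$ accurate queries is at most $\nu^{-\nu^2/6}$.

A given price vector is accurate for at most one value of $\beta'$. So, with probability at least $1-2\nu^{-\nu^2/4}$, no string of fewer than $\frac14\nu^2\log_2\nu$ bits encodes an accurate query.

Thus with probability at least $\frac23-\nu^{-\nu^2/6}-2\nu^{-\nu^2/4}\ge\frac12$, the algorithm makes more than $\nu^2/12$ queries of at least $\frac14\nu^2\log_2\nu$ bits each. By averaging, this holds for some fixed choice of the digits.
\end{proof}

\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:market}]
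Each choice of bundles $x^1,\dots,x^m$ gives a piece with $a=s-\sum_ix^i$ and $b=W-\sum_iv_i(x^i)$. Demanded bundles give a maximal piece.

If $\bar x^1,\dots,\bar x^m$ is the equilibrium allocation, then
\[
F(p)=\sum_i\Bigl[\max_x\bigl(v_i(x)-p\cdot x\bigr)-\bigl(v_i(\bar x^i)-p\cdot\bar x^i\bigr)\Bigr].
\]
Each bracket is nonnegative, and $F(p)=0$ exactly when $p$ supports this allocation. Any allocation of $s$ gives a constant piece, which is at most $\min F=0$. At a Walrasian price vector such a piece is maximal, so $F$ vanishes there.

Finally, for each good $j$, some buyer can give up a unit, and since $m\ge2$ some buyer can add one. The corresponding brackets are at least $p_j-2M$ and $-p_j-2M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Let $H$ be the matrix and $Z$ the stored symmetric approximation to its inverse. The Sherman--Morrison formula, applied exactly to $Z$, gives the inverse of $Z^{-1}\pm aa^\top$. This leaves the discrepancy $Z^{-1}-H$ unchanged. Rounding the result to accuracy $\xi'$ changes its inverse by at most $\xi'N^{O(1)}$, as long as the discrepancy is below half the lower bound on the eigenvalues. So the discrepancy grows additively, and a sufficiently small $\xi'=N^{-O(1)}$ works for all the updates.

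When one factor of a product changes by a rank-one matrix, so does the product. The two vectors of this change are obtained from the stored factors by a constant number of matrix--vector products. The errors again accumulate additively.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The polytope $P$ is defined by the integer inequalities $a\cdot p\le b$, and $K_t$ is obtained by adding $t$ to each right-hand side. Since $|a|\le N$, all subdeterminants of the constraint matrix are at most $N^n$ in absolute value. The sensitivity theorem \cite[Theorem 10.5]{Sch} then says that every solution of the relaxed system is within $\ell_\infty$-distance $nN^nt$ of a solution of the original system. This gives (1).

For (2), take the average of $\dim P+1$ affinely independent vertices. An inequality that is not tight on all of $P$ has positive slack at one of these vertices. By Cramer's rule that slack is at least $N^{-n}$. So its slack at the average is at least $N^{-n}/(n+1)$, and $P$ contains a relative ball of radius $N^{-n-1}/(n+1)$.

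For (3), write the affine hull as $\{p:A_0p=b_0\}$, using linearly independent tight inequalities. Then
\[
\Pi=I-A_0^\top(A_0A_0^\top)^{-1}A_0,\qquad p_0=A_0^\top(A_0A_0^\top)^{-1}b_0 .
\]
Their entries have the common denominator $\det(A_0A_0^\top)\le N^{2n}$.
\end{proof}

\end{document}
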